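\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand\le{\leqslant}
\renewcommand\ge{\geqslant}
\newcommand\eps{\varepsilon}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\ii}{\mathbf{i}}
\DeclareMathOperator{\adj}{adj}

\newtheorem{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}

\title{The recovery of a sparse integer vector from linear measurements in almost linear time.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ryutin \cite{R} recovers a vector $x\in\Z^p$ with at most $m/2$ non-zero coordinates, bounded by $M$, from $m$ integer measurements in about $m^{\omega}\log_pM+m^2p^{1/2}$ operations in $\mathbb{F}_p$. We choose new integer representatives for the elements of the measurement matrix, at the price of a factor $O(\log p)$ in the bound on their size. After a preparation independent of $x$, deterministic recovery then takes $\Ot(m^{1+\eps}\log^2p\,\log(pM))$ bit operations. For the original matrix we reduce the coefficient of $\log M$ from $m^\omega$ to $m^2$, and to $m^{1+\eps}$ when $M$ is large.
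\end{abstract}

This note is about the time needed to reconstruct a sparse integer vector from its image under an integer matrix with few rows and small elements. This version of compressed sensing was proposed in \cite{FKS}. The measurement matrices were investigated further in \cite{K}, \cite{KS}, \cite{R2}, and a recovery algorithm was given in \cite{R}.

Let $p$ be an odd prime, $F=\mathbb{F}_p$ and $2\le m\le p$. We call an integer $m\times p$ matrix $\Phi=(\phi_{ij})$ \emph{admissible} if
$$
\phi_{ij}\equiv k_j\,j^{i}\pmod p,\qquad 0\le i<m,\quad 1\le j\le p,
$$
for some integers $k_j$ not divisible by $p$. Column indices are also regarded as elements of $F$, with $0^0=1$. By the Vandermonde formula, any $m$ columns of such a matrix are linearly independent modulo $p$. Konyagin and Sudakov \cite{KS} showed that there is an admissible matrix with $|\phi_{ij}|\le p^{1-1/m}$. The input of our problem is
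$$
y=\Phi x,\qquad x\in\Z^p,\quad \|x\|_0\le m/2 .
$$
The output is the support $I$ of $x$ together with the values $x_j$, $j\in I$. Put $M=\max\{2,\|x\|_\infty\}$. An algorithm may look up elements of $\Phi$, but it is told neither $|I|$ nor $M$.

For the matrix of \cite{KS}, the deterministic algorithm of \cite{R} makes
\begin{equation}\label{old}
O(m^{\omega}\log_pM+m^{2+o(1)}p^{1/2+o(1)})
\end{equation}
operations in $F$ and $O(m^2\log_pM)$ operations with long integers. Here $\omega$ is the exponent of matrix multiplication. Better subroutines are now available. Roots of polynomials over $F$ can be found faster \cite{GHL}, \cite{N}, and the preprints \cite{O1}, \cite{O2} announce deterministic polynomial time factorization over $F$ and the bound $\omega\le 9/4$. No such substitution takes the algorithm below $m^2$ operations per $p$-adic digit of $x$. Indeed, each vector of digits has to be multiplied by $\Phi$ \emph{over $\Z$}, where the Vandermonde structure is lost. Our main result removes this quadratic obstacle.

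We count bit operations on a random access machine, including those spent on long integers. Logarithms are binary unless a base is shown. The symbol $\Ot$ hides a fixed power of $\log(m\log(pM))$, and constants may depend on $\eps$. We rely on the following known algorithms.

(A) Arithmetic and radix conversion for integers take quasi-linear time. For polynomials of degree at most $m$ over $F$, each of the following takes $\Ot(m)$ field operations: multiplication, division, gcd, evaluation at $m$ points, and expansion of a product of linear factors. So does finding the minimal polynomial of a linear recurrent sequence of order at most $m/2$ from its first $m$ terms. See \cite{GG}, chapters 8--12.

(B) The roots in $F$ of a polynomial of degree $d\le p$ can be found deterministically in $(dp)^{1/2}(\log p)^{O(1)}$ bit operations (\cite{N}, Lemma 3.1; see also \cite{GHL}).

(C) Let $\omega(1,1,\kappa)$ be the exponent of the bilinear complexity, over $\mathbb{Q}$, of multiplying an $n\times n$ matrix by an $n\times n^\kappa$ matrix. Then $\omega(1,1,\kappa)-\kappa\to1$ as $\kappa\to\infty$ (\cite{LR}; a quantitative form follows from \cite{ABZ}, Theorem 1.2). This fact is used only in Theorem \ref{t2}.

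We write
$$
\ell=\min\{m,\log_p(pM)\},\qquad Z=(\ell mp)^{1/2}(\log p)^{O(1)}\le mp^{1/2+o(1)} .
$$

\begin{theorem}\label{t1}
Fix $\eps>0$. For all $p$ and $m$ as above there is an admissible matrix $\Phi$ with $|\phi_{ij}|=O(p^{1-1/m}\log p)$ such that a deterministic algorithm recovers every $x\in\Z^p$ with $\|x\|_0\le m/2$ from $y=\Phi x$ in
$$
\Ot\bigl(m^{1+\eps}\log^2p\,\log(pM)\bigr)
$$
bit operations. The algorithm uses a list $\mathcal{A}$ of $O(\log p)$ residues which depends only on $p$. The matrix and the list are constructed once, deterministically, in time polynomial in the size of the matrix. Without the list, the bound increases by $Z$.
\end{theorem}

Writing down the answer may take $\Omega(m\log M)$ operations. So this bound is optimal up to $m^\eps$ and powers of $\log p$ and $\log\log M$. The second theorem keeps the matrix of \cite{R} unchanged.

\begin{theorem}\label{t2}
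For every $\eps>0$ there is a constant $C$ with the following property. Let $\Phi$ be any admissible matrix with $|\phi_{ij}|\le p$, for instance the matrix of \cite{KS}. Then a deterministic algorithm without precomputation recovers every $x\in\Z^p$ with $\|x\|_0\le m/2$ from $y=\Phi x$ in
$$
\Ot\bigl(\min\{m^2\log(pM),\ m^{1+\eps}\log M+m^C\log p\}\bigr)+Z
$$
bit operations. If the list $\mathcal{A}$ is available, $Z$ can be replaced by $\Ot(m\log^3p)$.
\end{theorem}

The plan is as follows. In 1 and 2 we reduce recovery to exact multiplication of $\Phi$ by sparse vectors. The digit by digit scheme is that of \cite{R}, arranged with short carries as in Dixon's method \cite{D}. In 3 and 4 we build representatives for which this multiplication is fast; this choice of representatives is the main new point. In 5 we finish the proof of Theorem \ref{t1}, and in 6 that of Theorem \ref{t2}.

Several tools are borrowed. Kedlaya and Umans \cite{KU} evaluate polynomials by writing $j^i$ as a monomial of low degree in several powers of $j$, lifting it to $\Z$ and reducing modulo small primes. We combine their idea with the explicit Chinese remainder theorem (see \cite{BS}) in order to \emph{define} the matrix. The Taylor expansion in 3 is a standard approach to non-uniform Fourier transforms \cite{AD}; for related evaluation algorithms in many variables see \cite{BGGKU}, \cite{GHHKS}. Splitting polynomials with a precomputed list goes back to Camion \cite{Ca}; another kind of precomputation is studied in \cite{Sp}.

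\medskip
1. {\bf Decoding modulo $p$.} Both algorithms store the set $S\subseteq I$ of positions found so far; initially $S=\emptyset$. Suppose we know $w=\Phi\xi\in F^m$, where the unknown $\xi\in F^p$ has support $J\subseteq I$. Put $f(T)=\prod_{j\in J}(T-j)$. Then
$$
\sum_{i\ge0}\Bigl(\sum_{j\in J}k_j\xi_jj^i\Bigr)T^{-i-1}=\sum_{j\in J}\frac{k_j\xi_j}{T-j}=\frac{g(T)}{f(T)},
$$
and $g$ is coprime to $f$ because $k_j\xi_j\ne0$ for $j\in J$. Hence $f$ is the minimal polynomial of the sequence of coefficients on the left. The first $m$ coefficients form $w$, and $\deg f\le m/2$. So (A) gives $f$, and one multiplication gives $g$.

Evaluate $f$ on $S$ and divide out the linear factors so detected. Find the roots of the quotient, if it is not constant, and add them to $S$. Now $J$ is known, and $\xi_j=g(j)/(k_jf'(j))$ for $j\in J$, where $k_j\equiv\phi_{0j}$. Apart from root finding, this \emph{decoding} costs $\Ot(m\log p)$ bit operations.

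Each element of $I$ is found as a root only once. Hence, over a whole run, the polynomials whose roots we seek have total degree at most $m$. In both algorithms below, all positions $j$ at which $x_j$ has the same $p$-adic valuation are found together, so there are at most $\ell$ such polynomials. By (B) and the Cauchy--Schwarz inequality, all root finding costs at most $Z$.

We now construct $\mathcal{A}$. Let $\chi$ be the quadratic character of $F$. Say that $a\in F$ separates $u\ne v$ if $\chi((u+a)(v+a))=-1$. The sum $\sum_a\chi((u+a)(v+a))$ has $p-2$ non-zero terms and equals $-1$. So each pair is separated by $(p-1)/2\ge p/3$ elements $a$. By averaging, for any family of pairs some $a$ separates at least a third of them. Repeated exhaustive search therefore gives, in time $p^{O(1)}$, a list $\mathcal{A}$ of $O(\log p)$ elements which separates all pairs.

Take a polynomial of degree $d$ with $d$ distinct roots in $F$. For each $a\in\mathcal{A}$ in turn, split every current factor $f_1$ by means of
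$$
\gcd\bigl(f_1,\ (T+a)^{(p-1)/2}-1\bigr),
$$
computing the power modulo $f_1$ by repeated squaring. One value of $a$ costs $\Ot(d\log^2p)$ bit operations, and at the end all non-constant factors are linear. Thus, with the list, all root finding in a run costs $\Ot(m\log^3p)$.

\medskip
2. {\bf Reduction to multiplication.} Let $\Phi$ be admissible, with $|\phi_{ij}|\le H=p^{O(1)}$. Suppose that $\mu$ bit operations suffice to compute $\Phi\xi\in\Z^m$ for any integer vector with $\|\xi\|_0\le m$ and $\|\xi\|_\infty<p/2$. We claim that, apart from root finding, $x$ can be recovered in
\begin{equation}\label{reduction}
\Ot\bigl((\mu+m\log p)\log_p(pM)\bigr)
\end{equation}
bit operations.

Write $x=\sum_tp^tx^{(t)}$ and $y=\sum_tp^ty^{(t)}$ with digits of absolute value less than $p/2$. Both expansions have length $O(\log_p(pM))$, and each $x^{(t)}$ is supported in $I$. The digits of $y$ are computed at the start, in time $\Ot(m\log(pM))$. Define the carries by
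$$
z^{(0)}=0,\qquad z^{(t+1)}=\bigl(z^{(t)}+y^{(t)}-\Phi x^{(t)}\bigr)/p .
$$
Induction on $t$ gives
\begin{equation}\label{carry}
z^{(t)}+\sum_{\tau\ge t}p^{\tau-t}y^{(\tau)}=\Phi\sum_{\tau\ge t}p^{\tau-t}x^{(\tau)} .
\end{equation}
So $z^{(t)}$ is an integer vector, and $z^{(t)}+y^{(t)}\equiv\Phi x^{(t)}\pmod p$. Also $\|z^{(t)}\|_\infty\le mH$ by induction, since $mH/p+1/2+mH/4\le mH$.

At step $t$ we decode $z^{(t)}+y^{(t)}$ as in 1, which gives $x^{(t)}$. The new positions are those where $x_j$ has valuation $t$. Then we compute $\Phi x^{(t)}$ and $z^{(t+1)}$. The step costs $\mu+\Ot(m\log p)$.

We stop when $z^{(t)}=0$ and $y^{(\tau)}=0$ for all $\tau\ge t$. By \eqref{carry} and the independence of the columns indexed by $I$, no non-zero digit of $x$ is then left. Conversely, \eqref{carry} shows that the stopping condition holds once both expansions are exhausted. Converting the digits of $x$ to binary completes the proof of \eqref{reduction}.

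\medskip
3. {\bf A summation procedure.} We may assume that $\eps\le1$. Put $\delta=\eps/2$ and fix an integer $b\ge2$ such that
\begin{equation}\label{b}
e\,(37+3\log b)\le b^{\delta}.
\end{equation}
Let $c=\lceil\log_bm\rceil$ and $B=\{0,\dots,b-1\}^c$. Then $m\le|B|<bm$ and $1\le c\le2\log m$.

\begin{lemma}
Let $N\le m$. Suppose we are given the table of a function $\rho\colon\Z/N\Z\to\{0,\dots,m\}$, at most $m$ vectors $v_j\in\{0,\dots,N-1\}^c$, and signs $\xi_j=\pm1$. Then all the integers
$$
\sigma(\ii)=\sum_j\xi_j\,\rho(\langle v_j,\ii\rangle),\qquad \ii\in B,
$$
can be computed exactly in $\Ot(Nm^{1+\delta})$ bit operations.
\end{lemma}

\begin{proof}
Put $\ee(t)=\exp(2\pi\sqrt{-1}\,t)$ and $\hat\rho(h)=N^{-1}\sum_{t=0}^{N-1}\rho(t)\ee(-ht/N)$. Then $\sum_{h=0}^{N-1}|\hat\rho(h)|\le m^2$ and
\begin{equation}\label{fourier}
\sigma(\ii)=\sum_{h=0}^{N-1}\hat\rho(h)E_h(\ii),\qquad E_h(\ii)=\sum_j\xi_j\,\ee\bigl(h\langle v_j,\ii\rangle/N\bigr).
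\end{equation}
Fix $h$. Write the vector of fractional parts of $hv_j/N$ as $(\beta_j+\eta_j)/b$, with $\beta_j\in B$ and $\eta_j\in[0,1)^c$. Note that $N\eta_j\in\Z^c$. We have
$$
\ee\bigl(h\langle v_j,\ii\rangle/N\bigr)=\ee\bigl(\langle\beta_j,\ii\rangle/b\bigr)\,\ee\bigl(\langle\eta_j,\ii/b\rangle\bigr),\qquad 0\le\langle\eta_j,\ii/b\rangle\le c .
$$
Replace the last exponential by its Taylor polynomial of degree $D-1$, where $D=35c+\lceil3\log m\rceil$. The error is at most
$$
\frac{(2\pi c)^D}{D!}\le\Bigl(\frac{2\pi ec}{D}\Bigr)^D\le2^{-D}\le\frac1{8m^3}.
$$
Hence $\sigma(\ii)$ changes by at most $1/8$. By the multinomial formula, $E_h(\ii)$ has been replaced by
\begin{equation}\label{taylor}
\sum_{|\alpha|<D}\frac{(2\pi\sqrt{-1})^{|\alpha|}}{\alpha!}\,(\ii/b)^\alpha\sum_{\beta\in B}\ee\bigl(\langle\beta,\ii\rangle/b\bigr)\sum_{j:\ \beta_j=\beta}\xi_j\eta_j^\alpha ,
\end{equation}
where $\alpha\in\Z_{\ge0}^c$ is a multi-index. By \eqref{b} and the inequality $\log m\le c\log b$, the number of multi-indices is at most
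$$
\binom{D+c}{c}\le\Bigl(\frac{e(D+c)}{c}\Bigr)^c\le\bigl(e(37+3\log b)\bigr)^c\le b^{c\delta}=O(m^\delta).
$$

For one $\alpha$, all the innermost sums in \eqref{taylor} together take $O(mD)$ arithmetical operations. The sum over $\beta$ is a Fourier transform on $(\Z/b\Z)^c$. Performed one coordinate at a time, it takes $O(cb^{c+1})$ operations for all $\ii$. The remaining factors take $O(|B|D)$ operations. So one $h$ requires $O(m^{1+\delta}\log m)$ operations. Computing $\hat\rho$ directly and summing over $h$ in \eqref{fourier} adds $O(N^2+N|B|)=O(Nm)$ operations in total.

It remains to control the precision. Replace the constants $2\pi$, $\ee(t/b)$, $\ee(t/N)$ by approximations with $\lceil K\log m\rceil$ binary places, and carry out all operations exactly in $\mathbb{Q}(\sqrt{-1})$. When fully expanded, each output is a sum of $m^{O(1)}$ terms. Each term is a product of $O(\log m)$ of these constants and of an exact factor of modulus at most $m$. The replacement therefore changes the output by at most $m^{O(1)-K}$, where $O(1)$ does not depend on $K$. For a large constant $K$ this is less than $1/8$, and rounding the real part gives $\sigma(\ii)$. All intermediate numbers have modulus at most $m^{O(1)}$ and a common denominator of $O(\log^2m)$ bits. So each operation costs $(\log m)^{O(1)}$ bit operations.
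\end{proof}

4. {\bf The choice of representatives.} Here we assume that $m>\max\{m_0,\log^2p\}$, where $m_0=m_0(\eps)$ is large. Put
$$
r=bc+\Bigl\lceil\frac{(bc+3)\log p}{\delta\log m}\Bigr\rceil,\qquad X=\max\{r,m^\delta\}.
$$
Since $c\le2\log m\le2\log p$, we have $r=O(\log p)$, and hence $X=O(\sqrt m)$. Below, $q$ runs over the first $r$ primes greater than $X$. They lie among the first $2X$ primes, so $q=O(X\log X)$ by Chebyshev's estimate. We choose $m_0$ so that this implies $q<m$; in particular $q\ne p$. Each $q$ is at least $r+1$ and at least $m^\delta$. Therefore
\begin{equation}\label{Q}
Q=\prod_qq\ \ge\ (r+1)^{bc}\,m^{\delta(r-bc)}\ \ge\ (r+1)^{bc}\,p^{bc+3}.
\end{equation}

Let $1\le j\le p$ and $0\le l<c$. Take $u\in\{1,\dots,p\}$ with $u\equiv j^{b^l}\pmod p$. Each of our $r$ primes divides at most one of the $r+1$ numbers $u,u+p,\dots,u+rp$. So one of these numbers is coprime to $Q$; let $u_{jl}$ be the least such. For a row index $i=\sum_{l<c}i_lb^l$ with digit vector $\ii=(i_0,\dots,i_{c-1})\in B$, put
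$$
P_{ij}=\prod_{l<c}u_{jl}^{\,i_l}.
$$
Then $P_{ij}\equiv j^i\pmod p$, and \eqref{Q} gives $1\le P_{ij}\le((r+1)p)^{bc}\le Q/p^3$.

Let $G=\lfloor Q/p\rfloor$ and $\lambda=1-pG/Q$, so that $0\le\lambda<p/Q$. By the Chinese remainder theorem there are integers $0\le a_q<q$ with $\sum_qa_q/q\equiv G/Q\pmod1$. With $\{\cdot\}$ denoting the fractional part, we define
\begin{equation}\label{matrix}
\phi_{ij}=p\sum_q\Bigl\{\frac{a_qP_{ij}}{q}\Bigr\}+\lambda P_{ij}.
\end{equation}
Then
$$
\phi_{ij}-P_{ij}=p\Bigl(\sum_q\Bigl\{\frac{a_qP_{ij}}{q}\Bigr\}-\frac{GP_{ij}}{Q}\Bigr)\in p\Z .
$$
So $\Phi$ is an integer matrix, and it is admissible with $k_j=1$. Moreover,
\begin{equation}\label{tail}
0\le\lambda P_{ij}<p^{-2},
\end{equation}
whence $0\le\phi_{ij}\le pr$. Since $m\ge\log p$, we have $p\le2p^{1-1/m}$. Thus $|\phi_{ij}|=O(p^{1-1/m}\log p)$. Formula \eqref{matrix} yields any single element in time $(\log p)^{O(1)}$.

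{\bf Multiplication by $\Phi$.} Let $\xi$ have at most $m$ non-zero coordinates, all equal to $\pm1$. By \eqref{matrix} and \eqref{tail}, the integer $(\Phi\xi)_i$ differs by less than $mp^{-2}\le1/3$ from
\begin{equation}\label{product}
\sum_q\frac pq\,\sigma_q(\ii),\qquad\text{where}\quad \sigma_q(\ii)=\sum_j\xi_j\,(a_qP_{ij}\bmod q).
\end{equation}
So it suffices to compute \eqref{product} and round it.

Take a primitive root $\gamma$ modulo $q$. As $q\nmid u_{jl}$, we can write $u_{jl}\equiv\gamma^{v_{jl}}\pmod q$ with $0\le v_{jl}<q-1$. Put $v_j=(v_{jl})_{l<c}$ and $\rho(t)=a_q\gamma^t\bmod q$. Then
$$
a_qP_{ij}\bmod q=\rho(\langle v_j,\ii\rangle),
$$
and the Lemma with $N=q-1$ computes all $\sigma_q(\ii)$. Since $X\le rm^\delta$, the cost for all $q$ together is
$$
\Ot(rXm^{1+\delta})=\Ot(m^{1+\eps}\log^2p).
$$

The auxiliary work fits into the same bound. For each $q$, exhaustive search gives $\gamma$ and a table of discrete logarithms in time $\Ot(q^2)\le\Ot(Xm)$. The number $Q$ has $\Ot(\log p)$ bits, so all $a_q$ are found in time $\Ot(\log^2p)$. For each of the at most $mc$ pairs $(j,l)$ with $\xi_j\ne0$, we reduce $u$ and $p$ modulo all $q$ and test the $r+1$ candidates on these residues. This gives all residues of $u_{jl}$ in time $\Ot(\log^2p)$. Finally, the sums over $q$ in \eqref{product}, written with denominator $Q$, take $O(mr)$ operations with numbers of $\Ot(\log p)$ bits.

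Now let $\xi$ be an integer vector with $\|\xi\|_0\le m$ and $\|\xi\|_\infty<p/2$. The binary expansions of the $|\xi_j|$ express it as a combination of $O(\log p)$ vectors of the kind just treated, with powers of $2$ as coefficients. Hence for the matrix \eqref{matrix}
\begin{equation}\label{mu}
\mu=\Ot(m^{1+\eps}\log^3p).
\end{equation}

\medskip
5. {\bf The number of operations.} For any admissible matrix with $|\phi_{ij}|\le p$, direct multiplication gives $\mu=\Ot(m^2\log p)$. By \eqref{reduction}, recovery then costs $\Ot(m^2\log(pM))$ apart from root finding. This is the first bound in Theorem \ref{t2}.

To prove Theorem \ref{t1} for $m\le\max\{m_0,\log^2p\}$, take the matrix of \cite{KS}, finding each $k_j$ by exhaustive search. In this range direct multiplication already satisfies \eqref{mu}. For larger $m$ take the matrix \eqref{matrix}. In both cases \eqref{reduction} and \eqref{mu} give
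$$
\Ot\bigl(m^{1+\eps}\log^3p\,\log_p(pM)\bigr)=\Ot\bigl(m^{1+\eps}\log^2p\,\log(pM)\bigr).
$$
With the list $\mathcal{A}$, the cost $\Ot(m\log^3p)$ of root finding is absorbed in this bound. Without the list it is at most $Z$. Theorem \ref{t1} is proved.

\medskip
6. {\bf Arbitrary representatives and large $M$.} Let $\Phi$ be admissible with $|\phi_{ij}|\le p$. Here we first find the support, without computing the digits of $x$. This allows us to process long stretches of $y$ at once.

For $S\subseteq I$ with $|S|=n$, let $\Phi_S$ consist of the columns indexed by $S$. Let $\Pi$ be the projection onto the first $n$ coordinates. Put $U=\Pi\Phi_S$ and $\Delta=\det U$; by the Vandermonde formula, $p\nmid\Delta$. Define the integer $m\times m$ matrix
$$
W=\Delta\cdot\mathrm{Id}-\Phi_S\adj(U)\,\Pi
$$
(for $S=\emptyset$, put $\Delta=1$ and $W=\mathrm{Id}$). Since $W\Phi_S=0$, we have $Wy=0$ if $S=I$.

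If $S\ne I$, write the restriction of $x$ to $I\setminus S$ as $p^\nu\xi$, where $\xi$ is an integer vector not divisible by $p$. Then
$$
Wy=p^\nu W\Phi\xi=p^\nu\,\Phi(\Delta\xi-\zeta)
$$
for an integer vector $\zeta$ supported in $S$. The vector $\Delta\xi-\zeta$ is supported in $I$ and is non-zero modulo $p$, so its image under $\Phi$ is also non-zero modulo $p$. Therefore $p^\nu$ is the exact power of $p$ dividing $Wy$. Decoding $p^{-\nu}Wy\bmod p$ adds to $S$ precisely those $j\in I\setminus S$ for which $x_j$ has valuation $\nu$. After this update, either $S=I$ or $\nu$ has increased. There are at most $m$ updates.

We next show how to locate $\nu$ without recomputing the whole of $Wy$ after each update. The elements of $W$ are at most $2\,n!\,p^n\le2p^m$ in absolute value. So the absolute values in any row of $W$ sum to less than $R=p^{m+2}$. Write
$$
y=\sum_{0\le t<L}R^tY_t,\qquad \|Y_t\|_\infty<R/2,\qquad L=O\Bigl(1+\frac{\log M}{m\log p}\Bigr),
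$$
with integer vectors $Y_t$, and put $Y_t=0$ for all other $t$.

Suppose we know that $R^t$ divides $Wy$. Then $z_t=R^{-t}W\sum_{\tau<t}R^\tau Y_\tau$ is an integer vector. Since $\|\sum_{\tau<t-1}R^\tau Y_\tau\|_\infty<R^{t-1}/2$, we have
$$
\|z_t-WY_{t-1}/R\|_\infty<1/2 .
$$
Thus $z_t$ is obtained from $WY_{t-1}$ by rounding. Also
\begin{equation}\label{window}
R^{-t}Wy\equiv z_t+WY_t\pmod R .
\end{equation}

Start with $t=0$ and $S=\emptyset$. If the residue \eqref{window} is zero, increase $t$ by one. Otherwise it determines $\nu$ and $p^{-\nu}Wy\bmod p$; in this case we decode, update $S$ and $W$, and keep the same $t$. In either case $R^t$ still divides $Wy$. We stop at $t=L+1$. Since $\|Wy\|_\infty<R^{L+1}$, at that moment $Wy=0$, and hence $S=I$.

By (C) there are integers $\kappa\ge1$, $n_0\ge2$ and a bilinear algorithm over $\mathbb{Q}$ which multiplies an $n_0\times n_0$ matrix by an $n_0\times n_0^\kappa$ matrix with at most $n_0^{\kappa+1+\eps}$ multiplications. Applied recursively, it multiplies an $m\times m$ matrix by an $m\times m^\kappa$ matrix in $O(m^{\kappa+1+\eps})$ arithmetical operations. The depth of the recursion is $O(\log m)$. So for integer inputs of $O(m\log p)$ bits, all intermediate numerators and denominators have $O(m\log p)$ bits.

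We use this algorithm to compute the vectors $WY_t$ in batches of $m^\kappa$ consecutive indices. One batch costs $\Ot(m^{\kappa+2+\eps}\log p)$ bit operations. A new batch is started when the old one is used up, and also, from the index $t-1$, whenever $W$ changes. There are $O(L/m^\kappa+m)$ batches, and their total cost is
\begin{equation}\label{batches}
\Ot\bigl(m^{1+\eps}\log M+m^{\kappa+3+\eps}\log p\bigr).
\end{equation}
This also covers the expansion of $y$ and the $O(L+m)$ tests \eqref{window}, each of which costs $\Ot(m^2\log p)$. Apart from root finding, an update costs $\Ot(m^4\log p)$, with $\Delta$ and $\adj(U)$ computed by fraction-free elimination.

Once $S=I$, the non-zero coordinates of $x$ are given by
$$
(x_j)_{j\in I}=\Delta^{-1}\sum_{t<L}R^t\adj(U)\,\Pi Y_t .
$$
We compute the products in the same batches, convert from base $R$ and divide by $\Delta$, again within \eqref{batches}. This gives the second bound of Theorem \ref{t2} with $C=\kappa+4$. Running this algorithm in parallel with the one from 2 gives the minimum of the two bounds. Theorem \ref{t2} is proved.

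\medskip
{\bf Remark.} If $p$ and $M$ are bounded by fixed powers of $m$, the bound of Theorem \ref{t1} is $\Ot(m^{1+\eps})$, while \eqref{old} is at least $m^{5/2+o(1)}$. We do not know whether the factor $\log p$ in the size of the elements can be removed from Theorem \ref{t1} in general. By Theorem \ref{t2} it can be removed when $m\le\log^2p$, and also for vectors with $\log M\ge m^{C}\log p$.

\begin{thebibliography}{99}

\bibitem{R}
K.S. Ryutin, The algorithm for the recovery of integer vector via linear measurements, arXiv:1905.02687. See also: Recovery of sparse integer vectors from linear measurements, {\it Russian Mathematical Surveys}, {\bf 74} (2019), 1129--1131.

\bibitem{FKS}
L. Fukshansky, D. Needell, B. Sudakov, An algebraic perspective on integer sparse recovery, {\it Applied Mathematics and Computation}, {\bf 340} (2019), 31--42.

\bibitem{K}
S.V. Konyagin, On the recovery of an integer vector from linear measurements, {\it Mathematical Notes}, {\bf 104} (2018), 859--865.

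\bibitem{KS}
S.V. Konyagin, B. Sudakov, An extremal problem for integer sparse recovery, {\it Linear Algebra and its Applications}, {\bf 586} (2020), 1--6.

\bibitem{R2}
K.S. Ryutin, Integer sampling matrices with small entries ensuring vector recovery, {\it Mathematical Notes}, {\bf 107} (2020), 363--366.

\bibitem{GHL}
B. Grenet, J. van der Hoeven, G. Lecerf, Deterministic root finding over finite fields using Graeffe transforms, {\it Applicable Algebra in Engineering, Communication and Computing}, {\bf 27} (2016), 237--257.

\bibitem{N}
I. Nir, Faster deterministic integer root finding for integer polynomials, arXiv:2608.00668.

\bibitem{O1}
OpenAI, Deterministic polynomial factorization over prime fields, preprint, 2026, github.com/openai/math.

\bibitem{O2}
OpenAI, An upper bound of 9/4 for the matrix multiplication exponent, preprint, 2026, github.com/openai/math.

\bibitem{GG}
J. von zur Gathen, J. Gerhard, {\it Modern Computer Algebra}, 3rd ed., Cambridge University Press, 2013.

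\bibitem{LR}
G. Lotti, F. Romani, On the asymptotic complexity of rectangular matrix multiplication, {\it Theoretical Computer Science}, {\bf 23} (1983), 171--185.

\bibitem{ABZ}
A. Amanov, M. van den Berg, J. Zuiddam, Multiplying matrices via polynomials: exposition and barriers, arXiv:2610.30054.

\bibitem{D}
J.D. Dixon, Exact solution of linear equations using $p$-adic expansions, {\it Numerische Mathematik}, {\bf 40} (1982), 137--141.

\bibitem{KU}
K.S. Kedlaya, C. Umans, Fast polynomial factorization and modular composition, {\it SIAM Journal on Computing}, {\bf 40} (2011), 1767--1802.

\bibitem{BS}
D.J. Bernstein, J.P. Sorenson, Modular exponentiation via the explicit Chinese remainder theorem, {\it Mathematics of Computation}, {\bf 76} (2007), 443--454.

\bibitem{AD}
C. Anderson, M.D. Dahleh, Rapid computation of the discrete Fourier transform, {\it SIAM Journal on Scientific Computing}, {\bf 17} (1996), 913--919.

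\bibitem{BGGKU}
V. Bhargava, S. Ghosh, Z. Guo, M. Kumar, C. Umans, Fast multivariate multipoint evaluation over all finite fields, arXiv:2205.00342.

\bibitem{GHHKS}
S. Ghosh, P. Harsha, S. Herdade, M. Kumar, R. Saptharishi, Fast numerical multivariate multipoint evaluation, arXiv:2304.01191.

\bibitem{Ca}
P. Camion, A deterministic algorithm for factorizing polynomials of $\mathbb{F}_q[X]$, {\it Annals of Discrete Mathematics}, {\bf 17} (1983), 149--157.

\bibitem{Sp}
P.-J. Spaenlehauer, Deterministic root-finding over finite fields with elliptic curves, arXiv:2610.32508.

\end{thebibliography}
\end{document}
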